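# SHARP LOWER BOUNDS FOR MINIMAX ESTIMATION UNDER SIGN CONSTRAINTS AND NODAL SETS OF THE LAPLACIAN ON THE BALL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Korányi and MacGibbon found the second order minimax risk for a normal mean in the intersection of a large ball with a chamber of a finite reflection group. We determine how much better other constraints of the same degree can be. The mean $\omega$ of a $N_n(\omega,I_n)$ vector, $n\ge2$, lies in the ball of radius $t$, and one knows the signs at $\omega/t$ of polynomials of total degree $N$ fixed in advance. The minimax quadratic risk is then $n-\gamma t^{-2}+o(t^{-2})$. We show (1) that the largest possible $\gamma$ is four times an explicit Dirichlet eigenvalue of the unit ball, attained only by nodal sets of its eigenfunctions, (2) that among systems of $N$ hyperplanes through the origin the best are exactly the mirror systems of reflection groups, and (3) that every system of total degree $N$ gives less than $\pi^2/4$ times their value of $\gamma$. The constant $\pi^2/4$ cannot be lowered.

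*AMS classification:* Primary 62C20; 35P15; secondary 62F30; 33C10; 52C35

*Keywords:* Asymptotic risk; Order restrictions; Reflection groups; Nodal sets; Plank theorems

**RÉSUMÉ.** – La moyenne $\omega$ d'un vecteur $N_n(\omega,I_n)$, $n\ge2$, appartient à la boule de rayon $t$, et l'on connaît les signes en $\omega/t$ de polynômes de degré total $N$ fixés à l'avance. Le risque quadratique minimax vaut $n-\gamma t^{-2}+o(t^{-2})$. Nous calculons le maximum de $\gamma$ et décrivons les cas d'égalité. Parmi les systèmes de $N$ hyperplans passant par l'origine, les meilleurs sont ceux des groupes de réflexions. Tout système de même degré donne moins de $\pi^2/4$ fois leur valeur de $\gamma$, et cette constante est optimale.

## 1. Introduction

Order and positivity restrictions on a parameter vector $\omega\in\mathbb R^n$ are statements about signs. A complete ranking of the components gives the signs of the $n(n-1)/2$ differences $\omega_i-\omega_j$. A threshold for a contrast gives the sign of an affine function, and a bound on the norm gives that of a quadratic. Such information lowers the minimax risk. How large can the reduction be for a given number of comparisons, and which comparisons achieve it?

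Throughout, $n\ge2$, $X$ is $N_n(\omega,I_n)$, $B$ is the closed unit ball and $(x|y)$ is the inner product. For a nonempty bounded set $\Omega\subset\mathbb R^n$ we write

$$\rho(\Omega)=\inf_\delta\sup_{\omega\in\Omega}E_\omega|\delta(X)-\omega|^2,$$

where $\delta$ runs over the estimators with values in $\mathbb R^n$. We also put

$$\lambda(\Omega)=\inf\Big\{\int|\nabla f|^2:\ f\in H^1(\mathbb R^n),\ \int f^2=1,\ f=0\text{ a.e. outside }\overline\Omega\Big\},$$

with $\inf\emptyset=\infty$. For a Lipschitz domain this is the lowest Dirichlet eigenvalue of $-\Delta$.

The relation between these two quantities was found by Levit [11], Berkin and Levit [4] and Bickel [5]. We need it in the following form, whose first part is the van Trees inequality (see Gill and Levit [6]). Since our sets can be disconnected or have cusps, a proof is included in Section 4.

**THEOREM 1.1.** – *Let $\Omega$ be nonempty and bounded. Then*

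(i) *$\rho(t\Omega)\ge n^2t^2/(nt^2+4\lambda(\Omega))$ for every $t>0$;*

(ii) *$t^2(n-\rho(t\Omega))\to4\lambda(\Omega)$ as $t\to\infty$.*

By a *system of comparisons* we mean a finite family $\mathcal P=(p_1,\dots,p_M)$ of nonzero real polynomials on $\mathbb R^n$, chosen in advance and without randomization. Its *product* is $P=p_1\cdots p_M$, and its *degree* is that of $P$. Its *cells* are the nonempty sets

$$\Omega_\varepsilon=\{x\in B:\ \operatorname{sign}p_i(x)=\varepsilon_i\ (1\le i\le M)\},\qquad\varepsilon\in\{-1,0,1\}^M.$$

A statistician who observes $X$ and knows which cell contains $\omega/t$ has minimax risk $\rho_t(\mathcal P)=\max_\varepsilon\rho(t\Omega_\varepsilon)$ over $tB$. By Theorem 1.1,

$$\rho_t(\mathcal P)=n-\gamma(\mathcal P)t^{-2}+o(t^{-2}),\qquad\gamma(\mathcal P)=4\min_\varepsilon\lambda(\Omega_\varepsilon).\tag{1}$$

We call $\gamma(\mathcal P)$ the *gain* of the system. An upper bound for the gain is a lower bound for the risk.

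Let $\mu=(n-2)/2$, and let $k_{\nu,i}$ be the $i$th positive zero of the Bessel function $J_\nu$. Without comparisons the gain is $4k_{\mu,1}^2$ (Bickel [5]). Korányi and MacGibbon [10], using a symmetry argument of Bérard and Besson [3], treated the chambers of a finite reflection group, which include the simple order and the positive orthant. If the group has $N$ mirrors, their result says that the gain is

$$\Gamma_N^{\rm ref}=4k_{\mu+N,1}^2.\tag{2}$$

For most other systems the eigenvalues of the cells cannot be computed. We nevertheless find the exact maximum of the gain over all systems of degree $N$. It is

$$\Gamma_N=4k_{\mu+l,m+1}^2,\qquad N=2m+l,\quad l\in\{0,1\}.\tag{3}$$

This is a case of Theorem 2.2, which also allows any prescribed order of vanishing of $P$ at the origin, describes all extremal systems, and bounds the risk for every $t$. For hyperplanes through the origin the theorem shows that (2) cannot be improved and that only reflection groups attain it. In Section 3 we prove that $\Gamma_N<(\pi^2/4)\Gamma^{\rm ref}_N$, and that parallel hyperplanes approach this ratio when $N/n\to\infty$. When $N/n\to0$, reflection groups remain asymptotically optimal among all systems of affine hyperplanes, even after the gain of the ball is subtracted.

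The closest earlier results known to us are plank theorems. Bang's theorem [2] for hyperplanes, and its extension to polynomials by Glazyrin, Karasev and Polyanskii [7, Corollary 1.7], imply that some cell contains an open ball of radius $1/(N+1)$. This gives $\gamma\le4k_{\mu,1}^2(N+1)^2$. As $N\to\infty$ this exceeds (3) by the factor $(2k_{\mu,1}/\pi)^2$, which is of order $n^2$. For hyperplanes, the $n$-dimensional form of Pólya's inequality [14] between eigenvalue, surface area and volume reduces the loss to order $n$. We have not found the sharp bound in the literature for any $n\geq2$.

From [7] we take the idea of multiplying $P$ by a radial entire function whose first zeros have been divided out. There the function is trigonometric, and one locates the maximum of the product. Here it is a Bessel function, and we estimate the energy of the product. Bessel functions with their first zeros divided out also occur in extremal problems of Logan type (Gorbachev, Ivanov and Tikhonov [8]). Martínez and Ortega-Moreno [12,13] recently characterized reflection systems as the extremal configurations of a different, pointwise inequality, the strong polarization inequality.

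## 2. The largest gain obtainable from comparisons of given degree and the extremal property of reflection groups

We write $\Sigma$ for the unit sphere, $\mathcal H_d$ for the homogeneous harmonic polynomials of degree $d$, and $j_\nu(r)=r^{-\nu}J_\nu(r)$. Facts about Bessel functions used without reference are in Watson [16].

Fix integers $l,m\ge0$ and put

$$\nu=\mu+l,\qquad a=k_{\nu,m+1},\qquad q(r)=\prod_{i=1}^m(r^2-k_{\nu,i}^2),\qquad G(r)=\frac{j_\nu(r)}{q(r)}.\tag{4}$$

The function $G$ is even and entire. It vanishes at $a$ and has no zero in $[0,a)$. Let $\mathcal V_{l,m}$ be the space of real polynomials on $\mathbb R^n$ all of whose monomials have degree at least $l-1$ and at most $l+2m$. For $l=0$ and $l=1$ this is the space of all polynomials of degree at most $l+2m$.

The idea is as follows. The Fourier transform of $F(x)=P(x)G(|x|)$ is supported in the unit ball, so on the whole space the energy of $F$ should not exceed the integral of $F^2$. Outside $aB$, $F$ vanishes on spheres which are close enough together to force the opposite inequality. Subtraction gives the desired inequality on $aB$. To make this exact we must allow for $F\notin L^2$, and we must treat spherical harmonics of degree less than $l$ separately.

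**THEOREM 2.1.** – *Let $P\in\mathcal V_{l,m}$ and $F(x)=P(x)G(|x|)$. Then*

$$\int_{aB}|\nabla F|^2\le\int_{aB}F^2.\tag{5}$$

*Equality holds if and only if $P(x)=h(x)q(|x|)$ with $h\in\mathcal H_l$.*

*Proof.* – Let $s\ge0$ and $b>0$. If $w$ is $r^s$ times a smooth function on $[0,\infty)$, we set

$$Q_s^b(w)=\int_0^b\Big(w'^2+\frac{s^2}{r^2}w^2-w^2\Big)r\,dr,\qquad Q_s=Q_s^a.$$

Suppose that $s=\mu+d$, that $h\in\mathcal H_d$ has norm one in $L^2(\Sigma)$, and that $\Phi(x)=|x|^{-s}w(|x|)h(x)$. Since $d(d+n-2)+\mu^2=s^2$, polar coordinates give

$$\int_{bB}\big(|\nabla\Phi|^2-\Phi^2\big)=Q^b_s(w)-\mu w(b)^2.\tag{6}$$

Bessel's equation and an integration by parts give, for any constant $c$,

$$Q_s^b(cJ_s+w)=Q_s^b(w)+bcJ_s'(b)\big(cJ_s(b)+2w(b)\big).\tag{7}$$

We first prove a statement in one variable.

*Claim.* Let $d\ge\max(l-1,0)$ be an integer, let $f(r)=r^dp(r^2)$ be a nonzero polynomial of degree at most $l+2m$, with $p$ a polynomial, and let $w=r^\mu fG$. Then $Q_{\mu+d}(w)\le0$. Equality is possible only if $d=l$ and $f$ is a constant multiple of $r^lq$.

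(a) Suppose that $d\ge l$, and put $s=\mu+d\ge\nu$. We have $w=J_\nu g$, where $g=f/(r^lq)$ is a rational function with no pole in $[a,\infty)$. At infinity $g=g_\infty+O(r^{-1})$ and $g'=O(r^{-2})$. If $d-l$ is odd, then $g_\infty=0$ and we put $c=0$. If $d-l$ is even, we put $c=(-1)^{(d-l)/2}g_\infty$.

Let $w_1=w-cJ_s$. The formula

$$J_s(r)=\Big(\frac2{\pi r}\Big)^{1/2}\cos\Big(r-\frac{s\pi}2-\frac\pi4\Big)+O(r^{-3/2})$$

and its analogue for $J_s'$ show that the leading terms cancel. Thus $w_1$ and $w_1'$ are $O(r^{-3/2})$. Choose $h\in\mathcal H_d$ of norm one. Then

$$\Phi(x)=|x|^{-s}w_1(|x|)h(x)=\big(p(|x|^2)G(|x|)-cj_s(|x|)\big)h(x)$$

belongs to $H^1(\mathbb R^n)$.

The functions $j_s(\zeta)$ and $G(\zeta)$ are even and entire, and Poisson's integral shows that they are $O(e^{|\operatorname{Im}\zeta|})$. If $z\in\mathbb C^n$ and $\zeta^2=\sum z_i^2$, then

$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le|z|^2-\operatorname{Re}\sum z_i^2=2|\operatorname{Im}z|^2.$$

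Hence $\Phi$ extends to an entire function on $\mathbb C^n$ bounded by $C(1+|z|)^Ke^{|\operatorname{Im}z|}$, for some $C$ and $K$. By the Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1], such a function is the Fourier transform of a distribution supported in $B$. Plancherel's theorem now gives $\int|\nabla\Phi|^2\le\int\Phi^2$. By (6), this means that $Q^\infty_s(w_1)\le0$.

Let $b>a$ be a zero of $J_\nu$, so that $w(b)=0$. By (7),

$$Q_s^b(w)=Q_s^b(w_1)+bcJ_s'(b)w_1(b)=Q_s^b(w_1)+O(b^{-1}).$$

On $[a,b]$ we substitute $w=J_\nu g$ and integrate by parts. As $J_\nu$ vanishes at both ends,

$$Q_s^b(w)-Q_s(w)=\int_a^bJ_\nu^2\Big(g'^2+\frac{s^2-\nu^2}{r^2}g^2\Big)r\,dr.$$

Letting $b\to\infty$ through the zeros of $J_\nu$, we obtain

$$Q_s(w)\le-\int_a^\infty J_\nu^2\Big(g'^2+\frac{s^2-\nu^2}{r^2}g^2\Big)r\,dr.\tag{8}$$

The right side is negative unless $g$ is constant and $s=\nu$. This proves the claim for $d\ge l$.

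(b) Suppose that $d=l-1$. Then $l\ge1$ and $\nu\ge1$. Since $q(0)\ne0$, we can choose $c$ so that

$$f_2=f-2\nu c\,r^{l-1}q$$

has no term in $r^{l-1}$. Thus $f_2$ is zero or is covered by (a) with $d=l+1$. Put $w_2=r^\mu f_2G$. The recurrence $2\nu J_\nu/r=J_{\nu-1}+J_{\nu+1}$ gives

$$w=cJ_{\nu-1}+\widetilde w,\qquad\widetilde w=cJ_{\nu+1}+w_2.$$

Let $\beta=cJ_{\nu-1}(a)$. Because $J_\nu(a)=0$, we have $w_2(a)=0$, $cJ_{\nu+1}(a)=-\beta$, and

$$aJ'_{\nu-1}(a)=(\nu-1)J_{\nu-1}(a),\qquad aJ'_{\nu+1}(a)=-(\nu+1)J_{\nu+1}(a).$$

Two applications of (7) yield

$$Q_{\nu-1}(w)=Q_{\nu-1}(\widetilde w)-(\nu-1)\beta^2,\qquad Q_{\nu+1}(\widetilde w)=Q_{\nu+1}(w_2)-(\nu+1)\beta^2.$$

Since $Q_{\nu-1}(\widetilde w)\le Q_{\nu+1}(\widetilde w)$, it follows that

$$Q_{\nu-1}(w)\le Q_{\nu+1}(w_2)-2\nu\beta^2.\tag{9}$$

By (a), $Q_{\nu+1}(w_2)<0$ unless $f_2=0$. Also $\beta\neq0$ unless $c=0$, because $J_{\nu-1}(a)=J_\nu'(a)\ne0$. As $f\ne0$, the right side of (9) is negative, and the claim is proved.

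(c) We expand $P$ in orthonormal spherical harmonics $Y_\alpha$ of degrees $d_\alpha$:

$$P(r\xi)=\sum_\alpha f_\alpha(r)Y_\alpha(\xi),\qquad\xi\in\Sigma,$$

keeping only the terms with $f_\alpha\ne0$. A power $r^i$ can occur in $f_\alpha$ only if $i\equiv d_\alpha\pmod2$ and $\max(d_\alpha,l-1)\le i\le l+2m$. Let $d_\alpha^*$ be the least integer satisfying these conditions, and put $w_\alpha=r^\mu f_\alpha G$. By orthogonality, (6) and the claim,

$$\int_{aB}\big(|\nabla F|^2-F^2\big)=\sum_\alpha Q_{\mu+d_\alpha}(w_\alpha)\le\sum_\alpha Q_{\mu+d_\alpha^*}(w_\alpha)\le0.$$

Equality requires that $d_\alpha=d_\alpha^*=l$ and that $f_\alpha$ be a multiple of $r^lq$, for every $\alpha$. This says that $P=hq$ with $h\in\mathcal H_l$. Conversely, for such a $P$ the function $F=j_\nu(|x|)h(x)$ satisfies $\Delta F=-F$ and vanishes on $a\Sigma$, so equality holds. $\square$

The following two standard arguments connect Theorem 2.1 with the gain.

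**LEMMA 2.1.** – *Let $\mathcal P$ be a system of comparisons with product $P$.*

(i) *If $F\not\equiv0$ is Lipschitz on $B$ and vanishes on $\Sigma$ and on the zero set of $P$, then $\gamma(\mathcal P)\le4\int_B|\nabla F|^2\big/\int_BF^2$.*

(ii) *If $v\not\equiv0$ satisfies $\Delta v=-k^2v$ on $\mathbb R^n$ and does not change sign on any cell on which $P\neq0$, then $\gamma(\mathcal P)\ge4k^2$.*

*Proof.* – (i) For $\varepsilon\in\{-1,1\}^M$, the function $F$ vanishes on the boundary of $\Omega_\varepsilon$. So $F1_{\Omega_\varepsilon}$ is Lipschitz on $\mathbb R^n$, and

$$4\int_{\Omega_\varepsilon}|\nabla F|^2\ge\gamma(\mathcal P)\int_{\Omega_\varepsilon}F^2.$$

These cells cover $B$ up to a null set, and we sum over them.

(ii) A cell on which $P=0$ has a closure of measure zero, so its $\lambda$ is infinite. Let $\Omega$ be any other cell. We may assume that $v\ge0$ on $\overline\Omega$. Being analytic, $v$ is then positive almost everywhere on $\overline\Omega$. For $\eta>0$ and $f$ as in the definition of $\lambda(\Omega)$,

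$$0\le\int\Big|\nabla f-\frac{f\,\nabla v}{v+\eta}\Big|^2=\int|\nabla f|^2-k^2\int\frac{v}{v+\eta}f^2.$$

The integration by parts is valid because $v+\eta>0$ near the support of $f$. Letting $\eta\downarrow0$ gives $\lambda(\Omega)\ge k^2$. $\square$

**THEOREM 2.2.** – *Let $l,m\geq0$, $\nu=\mu+l$ and $a=k_{\nu,m+1}$. Let $\mathcal P$ be a system of comparisons whose product $P$ belongs to $\mathcal V_{l,m}$. Then $\gamma(\mathcal P)\le4a^2$, and for every $t>0$*

$$\rho_t(\mathcal P)\ge\frac{n^2t^2}{nt^2+4a^2}\ge n-\frac{4a^2}{t^2}.\tag{10}$$

*Moreover, $\gamma(\mathcal P)=4a^2$ if and only if*

$$P(x)=h(x)\prod_{i=1}^m\big(a^2|x|^2-k_{\nu,i}^2\big)\quad\text{for some nonzero }h\in\mathcal H_l.\tag{11}$$

*Proof.* – Apply Theorem 2.1 to $P(x/a)$ and rescale. The function $F(x)=P(x)G(a|x|)$ then satisfies $\int_B|\nabla F|^2\le a^2\int_BF^2$, with strict inequality unless (11) holds. By Lemma 2.1(i), $\gamma(\mathcal P)\le4a^2$, again strictly unless (11) holds. Theorem 1.1(i), applied to a cell with the least $\lambda$, gives (10).

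If (11) holds, then $F=j_\nu(a|x|)h(x)$ satisfies $\Delta F=-a^2F$. It does not change sign on a cell, since neither $P$ nor $G(a|x|)$ does. Lemma 2.1(ii) gives $\gamma(\mathcal P)\ge4a^2$. $\square$

*Remark.* – The proof applies equally to the connected components of $\{|x|<1,\ P\ne0\}$. Thus $k_{\mu+l,m+1}^2$ is the maximum, over nonzero $P\in\mathcal V_{l,m}$, of the lowest Dirichlet eigenvalue of the open ball with the zero set of $P$ removed. Every Dirichlet eigenvalue of the ball arises as such a maximum.

Taking $l=0$ or $l=1$ gives (3).

**COROLLARY 2.1.** – *Let $N=2m+l$ with $l\in\{0,1\}$. The maximum gain of a system of degree at most $N$ is $\Gamma_N=4k_{\mu+l,m+1}^2$. It is attained by the $m$ spheres about the origin of radii $k_{\mu+l,i}/k_{\mu+l,m+1}$ $(1\le i\le m)$, together with one hyperplane through the origin if $N$ is odd. The product of every maximizing system has a zero set of this form.*

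At the other extreme, $m=0$, we obtain a converse to the construction in [10].

**COROLLARY 2.2.** – *Let $\mathcal P$ consist of $N\geq1$ nonzero linear forms. Then $\gamma(\mathcal P)\le\Gamma_N^{\rm ref}$. Equality holds if and only if their kernels are distinct and form the set of mirrors of a finite reflection group.*

*Proof.* – Theorem 2.2 with $l=N$ and $m=0$ gives the inequality, with equality exactly when $P$ is harmonic. The description of harmonic products of linear forms is known (Agranovsky [1]; see also [12,13]). We recall the argument.

A harmonic polynomial which vanishes on a hyperplane together with its normal derivative is zero. Hence a harmonic $P$ has no repeated factor. Let $s_H$ be the reflection in one of the kernels $H$. The same fact, applied to $P+P\circ s_H$, shows that $P\circ s_H=-P$. So each $s_H$ permutes the kernels, and their unit normals form a root system.

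Conversely, for the mirrors of a reflection group $P$ is anti-invariant, and so is $\Delta P$. Therefore $\Delta P$ vanishes on every mirror and is divisible by $P$. Having lower degree, it is zero. $\square$

*Remark.* – The inequality in Corollary 2.2 is the elementary case of the theorem, since for homogeneous $P$ the expansion in spherical harmonics suffices. It is attained for all $n\ge2$ and $N\ge1$, for instance by a dihedral group acting on two coordinates. If the forms are the differences $x_i-x_j$ along the $N$ edges of a graph, it is attained exactly when every component of the graph is complete.

For example, when $n=3$ the ball alone has gain $4\pi^2\approx39.5$. A complete ranking gives $4k_{7/2,1}^2\approx195.3$, and no three linear forms give more. The best system of degree three gives $4k_{3/2,2}^2\approx238.7$.

## 3. Comparisons with thresholds and the constant $\pi^2/4$

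Let $\Gamma_N^{\rm aff}$ be the supremum of the gain over systems of $N$ polynomials of degree one, that is, over $N$ hyperplanes which need not contain the origin. By Section 2,

$$\Gamma_N^{\rm ref}\le\Gamma_N^{\rm aff}\le\Gamma_N.$$

We shall use the following consequence of the bounds of Qu and Wong [15]:

$$s+1.85\,s^{1/3}<k_{s,1}<s+1.86\,s^{1/3}+1.04\,s^{-1/3}\qquad(s>0).\tag{12}$$

**THEOREM 3.1.** – *For all $n\ge2$ and $N\ge1$,*

$$\pi^2(N+1)^2\le\Gamma_N^{\rm aff}\le\Gamma_N\le\pi^2\Big(N+1+\frac n2\Big)^2\tag{13}$$

*and*

$$\Gamma_N<\frac{\pi^2}4\,\Gamma_N^{\rm ref}.\tag{14}$$

*If $N/n\to\infty$, then $\Gamma_N^{\rm aff}/\Gamma_N^{\rm ref}\to\pi^2/4$. In particular, the constant in (14) is best possible in each dimension.*

*Proof.* – Take the hyperplanes $x_1=-1+2i/(N+1)$, $1\le i\le N$. Lemma 2.1(ii) with $v=\sin\big(\pi(N+1)(x_1+1)/2\big)$ gives the first inequality in (13).

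For $s\ge1/2$, Sturm's comparison theorem shows that consecutive zeros of $J_s$ are at least $\pi$ apart. So $k_{s,i}-i\pi$ is nondecreasing in $i$, and its limit is $(s/2-1/4)\pi$ by McMahon's formula. Also $k_{0,i}<k_{1/2,i}=i\pi$. Thus $k_{s,i}\le(i+s/2)\pi$ when $s=0$ or $s\ge1/2$. With $N=2m+l$ this gives

$$k_{\mu+l,m+1}\le\frac\pi2(N+\mu+2),$$

which is the last inequality in (13).

If $N\ge2$, then (12) gives $k_{\mu+N,1}>N+\mu+2$, and (14) follows. If $N=1$, then $\Gamma_1=\Gamma_1^{\rm ref}$. Finally, (12) gives $\Gamma_N^{\rm ref}\sim4N^2$ when $N/n\to\infty$, and the limit follows from (13). $\square$

*Remark.* – Replace $B$ by a convex body $K=-K$ of minimal width $\ell$. It contains $(\ell/2)B$ and lies in a slab of width $\ell$. By monotonicity and scaling of $\lambda$, the bounds (13) hold for $K$ after multiplication by $4/\ell^2$. Hence, for fixed $K$ and $N\to\infty$, equally spaced parallel hyperplanes are asymptotically optimal among all systems of degree $N$.

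When $N$ is small compared with $n$, most of the gain comes from the ball itself, whose gain is $\Gamma_0=4k_{\mu,1}^2$. The relevant quantity is then the increment over $\Gamma_0$. Corollary 2.1 does not determine its order for hyperplanes: for $N=2$ a sphere gives an increment of order $n^{4/3}$, while two mirrors give order $n$. We therefore use a different trial function.

**THEOREM 3.2.** – *If $N\geq1$ and $n\ge4N+2$, then*

$$\Gamma_N^{\rm aff}\le\Big(1+\frac{60N^2}{n^2}\Big)\Gamma_N^{\rm ref}.\tag{15}$$

*In this range, with an absolute implied constant,*

$$\frac{\Gamma_N^{\rm aff}-\Gamma_0}{\Gamma_N^{\rm ref}-\Gamma_0}=1+O\Big(\frac Nn\Big).\tag{16}$$

*Proof.* – Let $P$ be a product of $N$ polynomials of degree one. After a rotation we may write $x=(x',x'')\in\mathbb R^N\times\mathbb R^{n-N}$ with $P$ depending only on $x'$. Put $s=\mu+N$. We denote the norm of $L^2(\Sigma)$ by $\|\cdot\|$ and the tangential gradient by $\nabla_\Sigma$. Every polynomial $u$ of degree at most $N$ satisfies

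$$\|\nabla_\Sigma u\|^2\le N(N+2\mu)\|u\|^2=(s^2-\mu^2)\|u\|^2.\tag{17}$$

(a) Hardy's inequality in the variable $x''$ reads

$$\int|\nabla\Phi|^2\ge\Big(\mu-\frac N2\Big)^2\int\frac{\Phi^2}{|x''|^2}.$$

Apply it to $\Phi(r\xi)=r^{-\mu}\chi(\log r)u(\xi)$, where $\chi\in C_c^\infty(\mathbb R)$ and $\int\chi^2=1$, and let $\int\chi'^2\to0$. With (17) this gives

$$\Big(\mu-\frac N2\Big)^2\int_\Sigma\frac{u^2}{|\xi''|^2}\le\|\nabla_\Sigma u\|^2+\mu^2\|u\|^2\le s^2\|u\|^2.$$

As $|\xi'|^2+|\xi''|^2=1$, we obtain

$$\int_\Sigma\frac{|\xi'|^2}{|\xi''|^2}u^2\le\theta\|u\|^2,\qquad\theta=\frac{(3N/2)(2\mu+N/2)}{(\mu-N/2)^2}.\tag{18}$$

(b) Let $p$ be a polynomial in $x'$ of degree at most $N$. On $\Sigma$ we have $(\xi|\nabla p)^2\le|\xi'|^2|\nabla p|^2$, and therefore $|\nabla_\Sigma p|^2\ge|\xi''|^2|\nabla p|^2$. It follows that, almost everywhere,

$$(\xi|\nabla p)^2\le\frac{|\xi'|^2}{|\xi''|^2}|\nabla_\Sigma p|^2=\frac{|\xi'|^2}{|\xi''|^2}\sum_{i<j}(\xi_i\partial_jp-\xi_j\partial_ip)^2.$$

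Each polynomial in the last sum has degree at most $N$. By (18), (17) and $N\le\mu/2$,

$$\|(\xi|\nabla p)\|^2\le\theta N(N+2\mu)\|p\|^2\le15N^2\|p\|^2.\tag{19}$$

(c) Put $p_r(\xi)=P(r\xi)$ and $Y_r=p_r/\|p_r\|$. The denominator is positive for $r>0$, since finitely many hyperplanes do not cover a sphere. Dividing out the lowest power of $r$ shows that $Y_r(\xi)$ extends smoothly to $[0,1]\times\Sigma$. The function $r\partial_rY_r$ is the component of $(\xi|\nabla p_r)/\|p_r\|$ orthogonal to $Y_r$. By (19), $\|r\partial_rY_r\|^2\le15N^2$.

Let $w(r)=J_s(k_{s,1}r)$ and $F(r\xi)=r^{-\mu}w(r)Y_r(\xi)$. Since $r^{-\mu}w$ is $r^N$ times a smooth function, $F$ is Lipschitz on $B$. It vanishes on $\Sigma$ and on the zero set of $P$. We have $\int_BF^2=\int_0^1w^2r\,dr$. Using (17) and the orthogonality of $Y_r$ and $\partial_rY_r$, we find

$$\int_B|\nabla F|^2\le\int_0^1\Big(w'^2+\frac{s^2+15N^2}{r^2}w^2\Big)r\,dr\le\Big(1+\frac{15N^2}{s^2}\Big)k_{s,1}^2\int_0^1w^2r\,dr.$$

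As $s\ge n/2$, Lemma 2.1(i) gives (15).

(d) Use $|x|^{-\mu}w(|x|)$ as a trial function for the ball itself. Since $r^{-2}\ge1$ on $(0,1]$, we get $k_{\mu,1}^2\le k_{s,1}^2-(s^2-\mu^2)$. Thus

$$\Gamma_N^{\rm ref}-\Gamma_0\ge4N(N+n-2).$$

By (12) and (15), $0\le\Gamma_N^{\rm aff}-\Gamma_N^{\rm ref}=O(N^2)$. This proves (16). $\square$

*Remark.* – We have not determined $\Gamma_N^{\rm aff}$ exactly for $N\ge2$, nor its leading constant when $N$ and $n$ grow proportionally.

## 4. Estimators attaining the gain

It remains to prove Theorem 1.1 without regularity assumptions. The method is that of [4–6]. Applied to each cell, the second part of the proof constructs estimators whose gain is arbitrarily close to $\gamma(\mathcal P)$.

*Proof of Theorem 1.1.* – (i) We may assume that $\lambda(\Omega)<\infty$. Projection onto a ball containing $t\Omega$ does not increase the loss, so we may also assume that $\delta$ is bounded. Its risk is then continuous, and has the same supremum on $t\Omega$ as on $t\overline\Omega$.

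Take $f$ as in the definition of $\lambda(\Omega)$, and give $\omega$ the prior density $g(\omega)=t^{-n}f(\omega/t)^2$. This density belongs to $W^{1,1}(\mathbb R^n)$ and is supported in $t\overline\Omega$. Let

$$S=X-\omega+\frac{\nabla g(\omega)}{g(\omega)}.$$

Under the joint law, integration by parts in $\omega$ gives $E(\delta(X)-\omega\,|\,S)=n$. Since $X-\omega$ is centred and independent of $\omega$, we have $E|S|^2\le n+4t^{-2}\int|\nabla f|^2$. By the Cauchy–Schwarz inequality,

$$E|\delta(X)-\omega|^2\ge\frac{n^2}{n+4t^{-2}\int|\nabla f|^2}.$$

Optimizing over $f$ gives (i).

(ii) By (i), $t^2(n-\rho(t\Omega))\le4\lambda(\Omega)$. For the other direction, fix $0<\lambda<\lambda(\Omega)$.

Some bounded open neighbourhood $U$ of $\overline\Omega$ has lowest Dirichlet eigenvalue greater than $\lambda$. Otherwise the normalized ground states of the $1/i$-neighbourhoods would be bounded in $H^1$. By Rellich's theorem a subsequence would converge in $L^2$, and weakly in $H^1$, to a function of norm one which vanishes outside $\overline\Omega$ and has energy at most $\lambda$. This contradicts the choice of $\lambda$.

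The equation $-\Delta v-\lambda v=1$ therefore has a solution $v\in H_0^1(U)$, smooth in $U$. Testing against the negative part of $v$ shows that $v\ge0$. At a zero of $v$ we would have both $\Delta v\ge0$ and $\Delta v=-1$, so in fact $v>0$.

Choose a smooth vector field $\psi$ with compact support in $U$ which equals $2\nabla v/v$ on a neighbourhood $V$ of $\overline\Omega$. Define

$$\delta_t(x)=x+t^{-1}\psi(x/t).$$

Stein's identity gives

$$E_\omega|\delta_t(X)-\omega|^2=n+t^{-2}E_\omega\big[(2\operatorname{div}\psi+|\psi|^2)(X/t)\big].$$

The function $2\operatorname{div}\psi+|\psi|^2$ is bounded, and on $V$ it equals $4\Delta v/v\le-4\lambda$. The probability that $X/t\notin V$ tends to zero uniformly for $\omega\in t\Omega$. Hence

$$\liminf_{t\to\infty}t^2\big(n-\rho(t\Omega)\big)\ge4\lambda.$$

Letting $\lambda\uparrow\lambda(\Omega)$ completes the proof. $\square$
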